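# Recognizing Weights of Evidence Is Undecidable When the Hypotheses Are Not Listed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern and Pucella characterize the weights of evidence of single observations, and show that their static logic of evidence is decidable even if the hypotheses and observations are not specified in advance. We determine how far this extends to sequences of observations. Suppose that we are given, as exact rational numbers, the weight that every sequence of at most three observations lends to one hypothesis. We show that it is undecidable whether some finite set of rival hypotheses produces these numbers, even for a fixed set of observations. Consequently, the formulas of the dynamic logic that are valid over all vocabularies have no effective axiomatization. The bound three is optimal: when unlisted hypotheses and observations are both allowed, the dynamic logic with weights restricted to sequences of length at most two is decidable.

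## 1. Introduction

Alice suspects that a coin is double-headed. She has a finite list of other coins that it might be, which she does not show to Bob. She tells him only the weight of evidence that one, two, and three heads in a row would lend to her suspicion. Each weight is the likelihood of the outcome under her hypothesis, divided by the sum of its likelihoods under all the hypotheses. Can Bob check that her report is coherent?

If she reports $1/2,\ 2/3,\ 4/5$, then her list could consist of two fair coins. If she reports $1/2,\ 3/4,\ 9/10$, it could consist of three coins of bias $1/3$. The report $1/2,\ 5/7,\ 25/29$ lies between these two, but it is incoherent, because it requires two and a half coins of bias $2/5$. Here a short calculation settles the matter. We show that, for an experiment with a sufficiently large fixed number of outcomes, no algorithm does.

This notion of weight is due to Shafer (1982), and was studied by Walley (1987) and Halpern and Fagin (1992). Halpern and Pucella (2006) (HP from now on) build a logic on it. They characterize the weight functions of single observations by two conditions that amount to a linear program (HP, Theorem 2.4). They also give decision procedures for their static logic, and show that the same bounds hold when the vocabulary of hypotheses and observations is left open (HP, Theorems 5.2 and 5.4). Finally, they introduce a dynamic logic with weights for sequences of observations, which they axiomatize one vocabulary at a time. Doder et al. (2010) give an infinitary axiomatization of a propositional temporal variant. HP do not consider the decision problem for sequences.

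In this paper, we show that decidability over an open vocabulary extends to sequences of length two and fails at length three. The failure needs none of the expressive power of the logic. The input can be a complete table of numbers for a single hypothesis, with no variables, products, or missing entries. The only things unknown are the likelihoods and the number of rival hypotheses.

The weights for one hypothesis determine the power sums of the likelihood ratios of its rivals, so the closest earlier work concerns power sums in arbitrarily many variables. It is known that the first three power sums can single out the integers, as they do in Alice's report. This appears in the work of Choi, Lam, and Reznick (1987). Following Hatami and Norine (2011), it was used by Blekherman, Raymond, and Wei (2022) and by Acevedo, Blekherman, Debus, and Riener (2023) to prove the undecidability of polynomial *inequalities*. Debus and Schabert (2026) prove undecidability for inequalities in a single group of variables. These methods readily give undecidability for arbitrary polynomial formulas about weights, since a Diophantine equation can be written into the formula.

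A table gives us no formula in which to write the equation. We must show that *membership of a single rational point* in the set of power sums is undecidable. We do this in degree three and fixed dimension; as far as we know, it was not known in any degree. The truncated moment problem on $\mathbb Z^d$ was recently shown to be undecidable (arXiv:2612.27057). There the points are required to be integral and the masses are arbitrary, whereas our points range over a whole orthant and have unit mass. Our construction has the same aim as the gadgets with which Shitov (2016) hides unknowns inside a fully specified nonnegative matrix, although it works differently.

Section 2 relates weights to power sums. Section 3 presents the lower bound, and Section 4 the matching decidability result. Section 5 examines the role of our assumptions. The proofs are in the appendix.

## 2. Weights of Evidence and Power Sums

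An *evidence space* $\mathcal E=(\mathcal H,\mathcal O,\boldsymbol\mu)$ consists of finite sets of hypotheses and observations, and a probability measure $\mu_h$ on $\mathcal O$ for each $h\in\mathcal H$. Each observation must have positive probability under some hypothesis. For a sequence $\sigma=\langle ob^1,\dots,ob^l\rangle$, let $\mu_h(\sigma)=\mu_h(ob^1)\cdots\mu_h(ob^l)$. The weight that $\sigma$ lends to $h$ is

$$w_{\mathcal E}(\sigma,h)=\frac{\mu_h(\sigma)}{\sum_{g\in\mathcal H}\mu_g(\sigma)},$$

provided that the denominator is positive. (HP write $w_{\mathcal E^*}$ for this function.)

**Definition 2.1.** A *$k$-table* over a finite set $O$ is a function $f$ that assigns a rational number in $[0,1]$ to every nonempty sequence over $O$ of length at most $k$. An evidence space $\mathcal E$ *realizes* $f$ if its observations include $O$ and it has a hypothesis $h$ such that $w_{\mathcal E}(\sigma,h)=f(\sigma)$ for all these sequences.

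For a finite multiset $X$ of points in $\mathbb R^n_{\ge0}$ and a polynomial $q$, write $X(q)=\sum_{x\in X}q(x)$. Let $c$ be a vector with an entry $c(q)$ for each monomial $q$ in $n$ variables of degree between $1$ and $k$. We extend $c$ linearly to polynomials of degree at most $k$ with no constant term. We say that $X$ *represents* $c$ if $X(q)=c(q)$ for all such $q$. Let $S_k(n)$ be the set of vectors that are represented by some $X$. Note that $c$ does not record the number of points.

Suppose that $\mu_h(ob_i)>0$ for $i=1,\dots,n$. Associate with each hypothesis $g\ne h$ the point with coordinates $\mu_g(ob_i)/\mu_h(ob_i)$, and let $X$ be the multiset of these points. Then

$$w_{\mathcal E}(\langle ob_{i_1},\dots,ob_{i_l}\rangle,h)=\frac1{1+X(x_{i_1}\cdots x_{i_l})}.\tag{1}$$

**Example 2.2.** Suppose that $X(x)=1$, $X(x^2)=\epsilon$, and $X(x^3)=\epsilon^2$. Then $X(x(x-\epsilon)^2)=0$. Every term of this sum is nonnegative, so every nonzero point equals $\epsilon$. Since $X(x)=1$, it follows that $\epsilon=1/N$ for a positive integer $N$. By (1), Alice's three reports correspond to $\epsilon=1/2$, $1/3$, and $2/5$.

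## 3. Recognizing Weight Functions

Our main result says that tables can encode any recursively enumerable (r.e.) set.

**Theorem 3.1.** *Let $k\ge3$, and let $A$ be an r.e. set of positive integers. There are a finite set $O$ and a computable sequence $f_1,f_2,\dots$ of $k$-tables over $O$ such that $f_a$ is realizable if and only if $a\in A$. Moreover, if $a\in A$, then $f_a$ is realized by an evidence space whose set of observations is exactly $O$.*

Thus, it makes no difference to the lower bound whether $O$ is taken to be exhaustive. The theorem follows from a statement about power sums.

**Theorem 3.2.** *Let $k\ge3$, and let $A$ be an r.e. set of positive integers. There are an integer $n$ and a computable sequence $c_1,c_2,\dots$ of rational vectors such that $c_a\in S_k(n)$ if and only if $a\in A$. For $k=3$, these vectors can be taken to lie on a line.*

The difficulty can be seen in Example 2.2. The power sums there force an integer $N$ to exist, but they also reveal its value. We need integers that are forced to satisfy an equation while having no effect on any power sum.

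To achieve this, we add a fixed number of pairs of points $\gamma_j\pm u_j$, where the center $\gamma_j$ is known and the displacement $u_j$ is not. Additional coordinates, which we call *tags*, mark certain sets $T$ of pairs. The power sums that involve tags force the pairs to exist, and impose equations of the form $\sum_{j\in T}u_ju_j^{\top}=C_T$. We show that such equations can simulate addition and multiplication. We then choose the centers so that the contribution of the pairs to the remaining power sums exactly cancels the dependence on the integers.

To state the consequences for HP's dynamic logic $\mathcal L^{\textit{fo-ev}}_{\textit{dyn}}$, we recall its definition. The atomic formulas are hypotheses, observations, and polynomial inequalities with integer coefficients. The inequalities are built from real variables, terms $\mathrm w(\sigma,h)$, and terms $\Pr(\rho)$, where $\rho$ is a Boolean combination of hypotheses. Formulas are closed under Boolean connectives, quantification over the reals, and the next-time operator $\bigcirc$.

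A *run* specifies an evidence space, a true hypothesis, a prior, and an infinite sequence of observations. At time $t$, the term $\Pr(\rho)$ denotes the posterior probability of $\rho$ after $t$ observations, and $ob$ is true if it is the $t$th observation. The term $\mathrm w(\sigma,h)$ denotes $w_{\mathcal E}(\sigma,h)$. To avoid division by zero, we evaluate a formula only in runs where the posteriors, and the weights that it mentions, are defined.

As in HP's Theorems 5.2 and 5.4, we call a formula *satisfiable* if it holds at some time in some run, under some valuation, over some finite sets of hypotheses and observations that include those it mentions. It is *valid over all vocabularies* if its negation is not satisfiable.

**Corollary 3.3.** *There is a finite set $O$ for which the following hold.*

*(a) Realizability of 3-tables over $O$ is r.e.-complete. So is satisfiability of conjunctions of formulas $\mathrm w(\sigma,h)=r$, where $h$ is one fixed hypothesis, $\sigma$ is a sequence over $O$ of length at most three, and $r$ is rational.*

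*(b) No computable function of a realizable 3-table over $O$ bounds the number of hypotheses needed to realize it.*

*(c) The negations of the conjunctions in (a) that are valid over all vocabularies do not form an r.e. set. Hence no effective proof system for $\mathcal L^{\textit{fo-ev}}_{\textit{dyn}}$ is sound and complete for validity over all vocabularies.*

## 4. Decision Procedures for Pairs of Observations

For sequences of length two, the number of hypotheses needed is still not bounded in terms of the number of observations. For example, $X(x)=1$ and $X(x^2)=1/N$ together require at least $N$ points. However, the points can always be placed on a small number of rays.

Write $[u]$ for the matrix $uu^{\top}$. We identify the element of $S_2(n)$ represented by $X$ with the pair $\bigl(\sum_{x\in X}x,\ \sum_{x\in X}[x]\bigr)$.

**Theorem 4.1.** *Let $K=n^2+4n$. Then $(s,G)\in S_2(n)$ if and only if there are $u_1,\dots,u_K\in\mathbb R^n_{\ge0}$ and reals $b_1,\dots,b_K\ge1$ such that*

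$$s=\sum_{j=1}^K b_ju_j\qquad\text{and}\qquad G=\sum_{j=1}^K[u_j].$$

This describes $S_2(n)$ itself, and not just its closure, which matters because the logic can express equalities. The description is an existential formula of polynomial size, so we recover the bounds that HP obtain in the static case.

**Theorem 4.2.** *Consider the formulas of $\mathcal L^{\textit{fo-ev}}_{\textit{dyn}}$ in which every term $\mathrm w(\sigma,h)$ has $|\sigma|\le2$. Their satisfiability, with unlisted hypotheses and observations allowed, is decidable in exponential space, and in polynomial space for quantifier-free formulas. In particular, realizability of 2-tables is decidable in polynomial space.*

The theorem places no restriction on $\Pr$ or $\bigcirc$, so a formula may refer to posteriors after any number of observations. This is harmless because a prior can give arbitrary real masses to the hypotheses. A weight of evidence counts each hypothesis exactly once.

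## 5. The Role of the Assumptions

Normalization is essential to the lower bound. HP also consider the unnormalized weight $\mu_h(\sigma)$. Under that interpretation, a table is realizable exactly when $\sum_{ob\in O}f(ob)\le1$ and each $f(\sigma)$ is the product of the entries for the members of $\sigma$. For single observations, normalization costs HP an axiom with quantifiers. For triples over an open set of hypotheses, it costs decidability.

Our construction uses hypotheses with identical likelihood functions, which HP's definition permits. This is not essential, as we note after the proof of Theorem 3.1.

Finally, Theorem 4.2 depends on allowing an observation that the formula does not mention. If the observations are known to be exhaustive, then polynomial formulas can count hypotheses using only pairs.

**Proposition 5.1.** *There is a finite set $O$ for which it is undecidable whether a quantifier-free formula, with weights of sequences of length at most two, holds in some run whose set of observations is exactly $O$ and whose finite set of hypotheses is arbitrary.*

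## 6. Conclusion

When the vocabulary is open, HP's decision procedures extend to the weights of pairs of observations. For triples, no algorithmically checkable condition characterizes the weights that a hypothesis can receive.

Our lower bound concerns exact values, and its evidence spaces use likelihoods equal to zero. We do not know whether recognizing 3-tables remains undecidable when all likelihoods must be positive. We have also made no attempt to minimize $O$. In particular, the problem remains open for a single coin, with tables of arbitrary length.

## Appendix A. Proofs

We use three standard results.

- For every r.e. set $A$ of positive integers, there is an integer polynomial $D(N_1,\dots,N_m)$ such that $a\in A$ if and only if $D$ has a zero in positive integers with $N_1=a$. This is the Davis–Putnam–Robinson–Matiyasevich theorem (see Davis, 1973). We may assume that $m\ge2$.
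- A nonnegative combination of vectors in $\mathbb R^d$ is a nonnegative combination of at most $d$ of them (Carathéodory's theorem).
- The first-order theory of the reals is decidable in exponential space (Ben-Or, Kozen, & Reif, 1986; Renegar, 1992), and its existential fragment in polynomial space (Canny, 1988).

We begin with the case $k=3$ of Theorem 3.2.

**Lemma A.1.** *For every r.e. set $A$ of positive integers, there are an integer $n$ and rational vectors $c,c'$ such that, for all positive integers $a$, we have $c+c'/a\in S_3(n)$ if and only if $a\in A$.*

*Proof.* Fix $D$ and $m$ as above, and let $d$ be the degree of $D$.

**Step 1: scalar constraints.** The expression

$$Q(s_1,\dots,s_m)=\Bigl(\prod_i2s_i\Bigr)^d\,D\Bigl(\frac1{2s_1},\dots,\frac1{2s_m}\Bigr)$$

is an integer polynomial. We express the conditions

$$Q(s_1,\dots,s_m)=0,\qquad s_1=\frac1{2a},\qquad t_i=s_i^2\quad(1\le i\le m)\tag{2}$$

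by a system $\Sigma_a$ with auxiliary variables. All variables range over $[0,1]$, and each constraint has the form $x=r$ with $r$ rational, $2z=x+y$, or $y=x^2$.

Equality is expressed by $2x=y+y$. Products are available because $z=xy$ holds exactly when $((x+y)/2)^2$ is the average of $z$ and $(x^2+y^2)/2$. Write $Q=0$ as an equality between two sums of $2^l$ terms, for a suitable $l$, where each term is zero or a monomial with coefficient one. Compute the mean of each sum by a binary tree of averages, and equate the results. All intermediate values lie in $[0,1]$.

Call a solution *integral* if each $2s_i$ is the reciprocal of a positive integer. Then $a\in A$ if and only if $\Sigma_a$ has an integral solution. The system depends on $a$ only through the constant $1/(2a)$.

**Step 2: matrix constraints.** Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$, and recall that $[u]=uu^\top$. Let $P_i=[e_i]$ and, for $i\ge2$, let $P_i^{\pm}=\frac12[e_1\pm e_i]$. These are rational projections of rank one. Every scalar variable $x$ will be assigned one of them as its *direction* $P_x$. The variables of $\Sigma_a$ have direction $P_1$.

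We replace $\Sigma_a$ by constraints of the forms

$$\sum_l x_lP_{x_l}=C\qquad\text{and}\qquad[u]+\sum_lx_lP_{x_l}=C.$$

Here $C$ is a rational symmetric matrix, a variable may be repeated in a sum, and $u\in\mathbb R^m$ is an unknown used in no other constraint. Scalar variables still range over $[0,1]$.

The constraint $xP_x+\bar xP_x=P_x$ defines a new variable $\bar x=1-x$ with the same direction as $x$. If $x$ has direction $P_1$ and $i\ge2$, then comparing entries shows that

$$xP_1+x'P_i+x^+P_i^++x^-P_i^-=P_1+P_i$$

holds exactly when $x'=x$ and $x^+=x^-=1-x$. So for each variable $x$ of $\Sigma_a$, we can define variables with values $x$ and $1-x$ in any direction. Using such variables, we express the three kinds of constraint by

$$xP_1=rP_1,$$

$$xP_1+yP_1+(1-z)P_1+(1-z)P_1=2P_1,$$

$$[u]+(1-y)P_1+(1-x)P_2^++xP_2^-=P_1+P_2+P_2^+.$$

The last says that $[u]$ has upper left block $\left(\begin{smallmatrix}y&x\\x&1\end{smallmatrix}\right)$ and is zero elsewhere. It can be satisfied exactly when $y=x^2$, and then $u=\pm(xe_1+e_2)$.

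From now on, $s_i$ and $t_i$ denote copies of the original variables that have direction $P_i$. They are $2m$ distinct variables. We may assume that every variable occurs in some constraint.

**Step 3: vector equations.** We now eliminate the scalars. Keep the vector unknowns of Step 2, and introduce the following unknowns in $\mathbb R^m$: two unknowns $u_x,\bar u_x$ for each scalar variable $x$; three unknowns $u_o,v_o,\bar v_o$ for each occurrence $o$ of a scalar variable in a constraint; and $r_1,\dots,r_m$. The system $\Gamma_a$ has the following equations, where $o$ ranges over the occurrences of $x$.

- **G1.** $[u_x]+[\bar u_x]=P_x$.
- **G2.** $[v_o]+[\bar v_o]=P_x$.
- **G3.** Each constraint of Step 2, with the term $xP_x$ at occurrence $o$ replaced by $[u_o]$.
- **G4.** $[u_x]+[v_o]=P_x$.
- **G5.** $[v_o]+[u_o]=P_x$.
- **G6.** $[u_{s_i}]+[r_i]=P_i$.

If $P$ is a projection of rank one and $[u]+[u']=P$, then $u$ and $u'$ are orthogonal to the kernel of $P$. Hence $[u]=xP$ and $[u']=(1-x)P$ for some $x\in[0,1]$. Thus G1 assigns a value to each scalar variable, G4 and G5 force $[u_o]=xP_x$, and G3 imposes the constraints of Step 2. Conversely, every solution of those constraints extends to a solution of $\Gamma_a$. So the values of $(s_i,t_i)_{i\le m}$ in solutions of $\Gamma_a$ are exactly the solutions of (2) in $[0,1]^{2m}$. In every solution of $\Gamma_a$, all coordinates of all unknowns lie in $[-1,1]$.

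List all the unknowns as $(u_j)_{j\in J}$. Identify each equation with the set $T\subseteq J$ of its unknowns, so that it reads $\sum_{j\in T}[u_j]=C_T$. Every unknown lies in some equation. Call it *private* if it lies in only one, and *shared* otherwise. The system has three properties.

1. *Distinct equations have at most one unknown in common.* The G3 equations are pairwise disjoint. The other equations are distinct two-element sets, and each contains at most one unknown that occurs in G3.
2. *Each equation has at most one private unknown.* The private unknowns are the $\bar u_x$, the $\bar v_o$, the $r_i$, and the vector unknowns of Step 2.
3. *The equations G1–G3 partition the unknowns other than $r_1,\dots,r_m$.*

**Step 4: centers.** Give each unknown $u_j$ a center $\gamma_j\in\mathbb Q^m$. The center is $\mathbf 1=(1,\dots,1)$, with the following exceptions for each $i$.

| unknown | $u_{s_i}$ | $\bar u_{s_i}$ | $r_i$ | $u_{t_i}$ | $\bar u_{t_i}$ |
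|---|---|---|---|---|---|
| center | $2e_i$ | $e_i$ | $e_i$ | $e_i$ | $\frac53e_i$ |
| value of $[u_j]$ | $s_iP_i$ | $(1-s_i)P_i$ | $(1-s_i)P_i$ | $t_iP_i$ | $(1-t_i)P_i$ |

In every solution of $\Gamma_a$, the points $\gamma_j\pm u_j$ are nonnegative.

Let $q(Y_1,\dots,Y_m)$ be a polynomial of degree at most three with no constant term, and let $H(\gamma)$ be its Hessian at $\gamma$. Writing $\langle\cdot,\cdot\rangle$ for the entrywise inner product of matrices, Taylor's formula gives

$$q(\gamma+u)+q(\gamma-u)=2q(\gamma)+\langle H(\gamma),[u]\rangle.$$

Define $\alpha_i,\beta_i,\delta_i$, which depend linearly on $q$, by $q(\tau e_i)=\alpha_i\tau+\beta_i\tau^2+\delta_i\tau^3$. Then $H_{ii}(\tau e_i)=2\beta_i+6\delta_i\tau$.

Given a solution of $\Gamma_a$, we sum Taylor's formula over $j\in J$. The Hessian terms of the five exceptional unknowns for $i$ add up to

$$\begin{aligned}&s_i(2\beta_i+12\delta_i)+2(1-s_i)(2\beta_i+6\delta_i)+t_i(2\beta_i+6\delta_i)+(1-t_i)(2\beta_i+10\delta_i)\\&\qquad=6\beta_i+22\delta_i-2s_i\beta_i-4t_i\delta_i.\end{aligned}$$

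Let $\mathcal T$ consist of the equations G1–G3, other than the G1 equations for the $s_i$ and $t_i$. By property 3, $\mathcal T$ partitions the unknowns with center $\mathbf 1$. Therefore

$$\sum_{j\in J}\bigl(q(\gamma_j+u_j)+q(\gamma_j-u_j)\bigr)=\kappa_a(q)-\sum_i(2s_i\beta_i+4t_i\delta_i),\tag{3}$$

where

$$\kappa_a(q)=2\sum_{j\in J}q(\gamma_j)+\sum_{T\in\mathcal T}\langle H(\mathbf 1),C_T\rangle+\sum_i(6\beta_i+22\delta_i).$$

The linear functional $\kappa_a$ is rational, and its definition does not refer to a solution.

**Step 5: the power sums.** We use the coordinates $Y_1,\dots,Y_m$ together with a tag $Z_T$ for each equation $T$. Their total number $n$ does not depend on $a$. For a nonconstant monomial $\zeta$ in the tags, let $J(\zeta)$ be the intersection of the equations whose tags occur in $\zeta$. Define $c_a$ on all monomials of degree between one and three by

$$\begin{aligned}c_a(\zeta)&=2|J(\zeta)|,&&\text{(4a)}\\c_a(\zeta Y_i)&=2\textstyle\sum_{j\in J(\zeta)}\gamma_{j,i},&&\text{(4b)}\\c_a(Z_TY_iY_l)&=2\textstyle\sum_{j\in T}\gamma_{j,i}\gamma_{j,l}+2(C_T)_{il},&&\text{(4c)}\\c_a(q)&=\kappa_a(q)+\textstyle\sum_i\alpha_i\quad\text{if $q$ contains no tag.}&&\text{(4d)}\end{aligned}$$

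Only one matrix $C_T$ depends on $a$, and it equals $P_1/(2a)$. So $c_a=c+c'/a$ for fixed rational vectors $c$ and $c'$.

**Step 6: if $a\in A$, then $c_a\in S_3(n)$.** Take a solution of $\Gamma_a$ with $2s_i=1/N_i$ for positive integers $N_i$. Let $\chi_j$ be the tag vector that is $1$ at the equations containing $j$ and $0$ elsewhere. Let $X$ consist of the two points $(\gamma_j\pm u_j,\chi_j)$ for each $j$, together with $N_i$ copies of $(e_i/N_i,0)$ for each $i$.

The sums (4a) and (4b) are correct by construction, and (4c) follows from equation $T$. If $q$ contains no tag, the points with tag vector $0$ contribute

$$\sum_iN_i\,q(e_i/N_i)=\sum_i(\alpha_i+2s_i\beta_i+4t_i\delta_i).$$

Adding (3) gives (4d).

**Step 7: if $c_a\in S_3(n)$, then $a\in A$.** Let $X$ be any multiset that represents $c_a$. We regard repeated points as distinct elements. By (4a), $X(Z_T(Z_T-1)^2)=0$, so every tag of every point is $0$ or $1$. Let $X_T$ be the set of points with $Z_T=1$. Then (4a) says that

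$$|X_T\cap X_{T'}\cap X_{T''}|=2\,|T\cap T'\cap T''|\tag{5}$$

for all equations $T,T',T''$, not necessarily distinct.

For a shared unknown $j$, choose distinct equations $T,T'$ that contain it, and put $X_j=X_T\cap X_{T'}$. By property 1, $T\cap T'=\{j\}$, so $|X_j|=2$. By (5), both points of $X_j$ lie in $X_{T''}$ if $j\in T''$, and neither does otherwise. So both have tag vector $\chi_j$. Distinct shared unknowns have distinct tag vectors, by property 1, so these sets $X_j$ are disjoint.

Every point with at least two nonzero tags belongs to one of these sets. Indeed, if it lies in $X_T\cap X_{T'}$ with $T\neq T'$, then (5) gives $T\cap T'=\{j\}$ for some $j$. The two-element set $X_T\cap X_{T'}$ contains $X_j$, and so equals it.

Since $|X_T|=2|T|$, the number of points whose only nonzero tag is $Z_T$ is therefore twice the number of private unknowns of $T$. By property 2, this number is $0$ or $2$. If $T$ has a private unknown $j$, let $X_j$ consist of these two points. Now $X$ is the disjoint union of the pairs $X_j$, for $j\in J$, and a multiset $U$ of points with tag vector $0$. Moreover, $X_T=\bigcup_{j\in T}X_j$.

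The $Y$-parts of the two points in $X_j$ add up to $2\gamma_j$. For shared $j$, this is (4b) with $\zeta=Z_TZ_{T'}$. For private $j$, it follows from (4b) with $\zeta=Z_T$ by subtracting the shared pairs. We may thus write these $Y$-parts as $\gamma_j\pm u_j$. Then (4c) becomes $\sum_{j\in T}[u_j]=C_T$. So the $u_j$ solve $\Gamma_a$, and they determine values $s_i,t_i$ that satisfy (2).

Finally, subtract (3) from (4d) for $q=Y_i$, $Y_i^2$, and $Y_i^3$. This gives

$$U(Y_i)=1,\qquad U(Y_i^2)=2s_i,\qquad U(Y_i^3)=4t_i=(2s_i)^2.$$

By Example 2.2, each $2s_i$ is the reciprocal of a positive integer. The solution is integral, so $a\in A$. ∎

A vector of higher degree specifies more power sums, so the case $k>3$ needs a further argument.

**Lemma A.2.** *For all $n\ge1$ and $k\ge2$, there is a computable map $c\mapsto\hat c$ on rational vectors such that $c\in S_k(n)$ if and only if $\hat c\in S_{k+1}(n+1)$.*

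*Proof.* Let $\nu(x)$ be the vector of all monomials in $x_1,\dots,x_n$ of degree between $1$ and $k+1$. As $i$ varies and $x$ ranges over the open orthant, the vectors $\partial_i\nu(x)$ span the whole space. This is because a polynomial with no constant term whose gradient vanishes on an open set is zero. So, for some $M$, the map $(x^1,\dots,x^M)\mapsto\sum_j\nu(x^j)$ has a surjective derivative at some tuple of positive points.

The image of the positive tuples therefore contains a closed ball in the maximum norm, with rational center $b$ and rational radius $\rho>0$. Fix $M$, $b$, and $\rho$, and put $b(1)=M$. Repeating each point $R$ times shows that every vector within $R\rho$ of $Rb$ is represented by exactly $RM$ points.

Given $c$, choose a positive integer $R$ with $R\rho\ge(\sum_i|c(x_i)|)^{k+1}$. Put $c(q)=0$ for monomials $q$ of degree $k+1$. Let $Z$ be a new coordinate. For monomials $q$ in $x_1,\dots,x_n$ of the appropriate degrees, define

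$$\hat c(q)=Rb(q)+c(q),\qquad\hat c(Z^lq)=Rb(q)\quad(l\ge1),$$

where $q=1$ is allowed in the second equation.

Suppose that $X$ represents $c$. For monomials $q$ of degree $k+1$, we have $0\le X(q)\le R\rho$. So there are $RM$ points whose power sums are $Rb(q)$ in degrees at most $k$, and $Rb(q)-X(q)$ in degree $k+1$. Give these points $Z=1$ and the points of $X$ $Z=0$. Together they represent $\hat c$.

Conversely, $\hat c(Z(Z-1)^2)=0$, so in any representation of $\hat c$ we have $Z\in\{0,1\}$. For $1\le\deg q\le k$, the sum of $q$ over the points with $Z=0$ is $\hat c(q)-\hat c(Zq)=c(q)$. These points therefore represent $c$. ∎

**Proof of Theorem 3.2.** Apply Lemma A.1, and then apply Lemma A.2 $k-3$ times. ∎

**Proof of Theorem 3.1.** Take $n$ and $c_a$ from Theorem 3.2. We may assume that $c_a$ has no negative entry. If it has one, then $a\notin A$, and we replace $c_a$ by the unrepresentable vector that is $1$ at $x_1$ and $0$ elsewhere.

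Let $O=\{ob_0,ob_1,\dots,ob_n,\bot\}$. For $\sigma=\langle ob_{i_1},\dots,ob_{i_l}\rangle$, write $x^\sigma=x_{i_1}\cdots x_{i_l}$, and put $c_a(x^\sigma)=0$ if $ob_0$ occurs in $\sigma$. Define

$$f_a(\sigma)=\begin{cases}0&\text{if $\bot$ occurs in $\sigma$,}\\ \bigl(1+2^{-|\sigma|}+c_a(x^\sigma)\bigr)^{-1}&\text{otherwise.}\end{cases}$$

Suppose that $X$ represents $c_a$. Choose $\epsilon>0$ such that $n\epsilon<1$ and $\epsilon\sum_ix_i<1$ for all $x\in X$. Take hypotheses $h$, $g$, and one hypothesis $g_x$ for each element $x$ of $X$, with the following likelihoods.

| | $ob_0$ | $ob_i\ (i\ge1)$ | $\bot$ |
|---|---|---|---|
| $h$ | $1-n\epsilon$ | $\epsilon$ | $0$ |
| $g$ | $(1-n\epsilon)/2$ | $\epsilon/2$ | $1/2$ |
| $g_x$ | $0$ | $\epsilon x_i$ | $1-\epsilon\sum_ix_i$ |

All weights are defined, since $\mu_g$ has full support. Sequences that contain $\bot$ lend weight $0$ to $h$. The others lend weight $f_a(\sigma)$, by (1).

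Conversely, suppose that some evidence space realizes $f_a$ at a hypothesis $h$. Since $f_a(ob_i)>0$, we have $\mu_h(ob_i)>0$ for $0\le i\le n$. By (1), there is a multiset $X'$ in $\mathbb R^{n+1}_{\ge0}$ with $X'(x^\sigma)=2^{-|\sigma|}+c_a(x^\sigma)$. Now $X'(x_0)=1/2$ and $X'(x_0^2)=X'(x_0)^2$, so exactly one point has $x_0\ne0$. Since $X'(x_0x_i)=1/4$, that point is $(1/2,\dots,1/2)$. Deleting it, and then dropping coordinate $0$, leaves a representation of $c_a$. ∎

To make all likelihood functions distinct, replace $\bot$ by two observations, and let the table be zero on every sequence that contains either. Let $g$ divide its mass on $\bot$ equally between them, and let the $g_x$ divide theirs in pairwise different proportions. The proof is otherwise unchanged.

**Proof of Corollary 3.3.** Apply Theorem 3.1 with $k=3$ and $A$ r.e.-complete. Every evidence space occurs in a run: take the uniform prior and repeat one observation forever. So a table $f$ is realizable exactly when $\bigwedge_\sigma\mathrm w(\sigma,h)=f(\sigma)$ is satisfiable. This gives the hardness claims in (a).

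For given numbers of hypotheses and observations, the existence of likelihoods that satisfy a conjunction as in (a) is a first-order statement about the reals, and so is decidable. Searching over these numbers shows that both problems are r.e.

The observations outside $O$ can be merged into one without changing the table. A computable bound on the number of hypotheses would therefore make the search finite, which proves (b). Part (c) holds because the complement of an r.e.-complete set is not r.e. ∎

**Proof of Theorem 4.1.** ($\Leftarrow$) Let $b\ge1$, and choose an integer $N\ge b^2$. The nonnegative part of the unit sphere in $\mathbb R^N$ is connected, and the sum of the coordinates takes the values $1$ and $\sqrt N$ on it. So there are $\lambda_1,\dots,\lambda_N\ge0$ with $\sum_l\lambda_l=b$ and $\sum_l\lambda_l^2=1$. The points $\lambda_lu$ represent $(bu,[u])$. Do this for each pair $(b_j,u_j)$ and take the union.

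($\Rightarrow$) Let $(x_j)_{j\in J}$ represent $(s,G)$. By Carathéodory's theorem, there are $\theta_j\ge0$, at most $n(n+3)/2$ of them nonzero, such that

$$\sum_j\theta_jx_j=s,\qquad\sum_j\theta_j[x_j]=G.$$

The points $\sqrt{\theta_j}\,x_j$ have the correct second power sums. Their sum falls short of $s$ by

$$r(\theta)=\sum_j\bigl(1-\sqrt{\theta_j}\bigr)x_j.$$

Let $F=\{j:\theta_j\ne1\}$, and let $W$ be the span of the $x_j$ with $j\in F$. Since $s=\sum_j\frac12(1+\theta_j)x_j$, we also have

$$r(\theta)=\sum_{j\in F}\tfrac12\bigl(1-\sqrt{\theta_j}\bigr)^2x_j,\tag{6}$$

where every coefficient is positive. The shortfall may involve points with $\theta_j=0$, so we perturb $\theta$ to restore a few of them.

Choose $B\subseteq F$ that indexes a basis of $W$. Apply Carathéodory's theorem to the terms of (6) outside $B$. This gives a set $F_0$, with $B\subseteq F_0\subseteq F$ and $|F_0|\le2n$, such that $r(\theta)$ is a nonnegative combination of $(x_j)_{j\in F_0}$ with positive coefficients on $B$. Hence every vector of $W$ sufficiently close to $r(\theta)$ is a nonnegative combination of $(x_j)_{j\in F_0}$.

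Next, apply Carathéodory's theorem to $\sum_{j\in F\setminus F_0}[x_j]$. This gives $\theta'\ge0$ with $\sum_j\theta'_j[x_j]=G$, where $\theta'_j=1$ for $j\notin F\setminus F_0$, and at most $n(n+1)/2$ of the entries in $F\setminus F_0$ are nonzero.

For $0<\eta<1$, let $\theta^\eta=(1-\eta)\theta+\eta\theta'$. Then $\sum_j\theta^\eta_j[x_j]=G$, and $\theta^\eta$ is positive on $F_0$. It equals $1$ outside $F$, so $r(\theta^\eta)\in W$. Moreover, $r(\theta^\eta)\to r(\theta)$ as $\eta\to0$. For small $\eta$, we can therefore write $r(\theta^\eta)=\sum_j\rho_jx_j$, where $\rho\ge0$ is supported on $F_0$.

For each $j$ with $\theta^\eta_j>0$, put

$$u_j=\sqrt{\theta_j^\eta}\;x_j,\qquad b_j=1+\rho_j\big/\sqrt{\theta_j^\eta}.$$

Then $\sum_j[u_j]=G$ and $\sum_jb_ju_j=s$. Since $J\setminus F$ lies in the support of $\theta$, the number of indices used is at most

$$\frac{n(n+3)}2+2n+\frac{n(n+1)}2=n^2+4n.$$

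Pad with zero vectors to obtain exactly $K$ terms. ∎

**Proof of Theorem 4.2.** Let $d$ be the nesting depth of $\bigcirc$ in $\varphi$. Call a hypothesis or observation *named* if it occurs in $\varphi$. Suppose that $\varphi$ holds at time $t$ of a run with prior $\pi$. We first extract a short description of the run.

We may assume that $t\le1$. Otherwise, delete the first $t-1$ observations and replace $\pi$ by the posterior at time $t-1$. Only the times up to $d+1$ then matter. Let $\sigma_l$ be the sequence of the first $l$ observations.

All unnamed hypotheses satisfy the same Boolean combinations of named ones. So they affect the relevant terms $\Pr(\rho)$ only through the $d+2$ sums

$$\sum_{g\text{ unnamed}}\pi(g)\mu_g(\sigma_l),\qquad0\le l\le d+1.$$

By Carathéodory's theorem, we can change $\pi$ on the unnamed hypotheses so that these sums are preserved and at most $d+2$ unnamed hypotheses have positive prior. The sum for $l=0$ ensures that $\pi$ is still a probability measure. To keep later posteriors defined, let the run repeat observation $d+1$ forever.

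Let $H_0$ consist of the named hypotheses, the true hypothesis, and the support of $\pi$. Let $O_0=\{ob_1,\dots,ob_n\}$ consist of the named observations and those in $\sigma_{d+1}$. Both sets have size $O(|\varphi|)$. The description consists of:

- the discrete data $H_0$, $O_0$, $t$, $\sigma_{d+1}$, and the true hypothesis;
- the prior $\pi$ on $H_0$, and the numbers $p_{g,i}=\mu_g(ob_i)\ge0$ for $g\in H_0$;
- the pair $(s,G)\in S_2(n)$ represented by the vectors $(\mu_g(ob_i))_{i\le n}$ for $g\notin H_0$.

The weights are given by

$$\mathrm w(ob_i,h)=\frac{p_{h,i}}{s_i+\sum_{g\in H_0}p_{g,i}},\qquad\mathrm w(\langle ob_i,ob_l\rangle,h)=\frac{p_{h,i}\,p_{h,l}}{G_{il}+\sum_{g\in H_0}p_{g,i}\,p_{g,l}},$$

and the posteriors are given by Bayes' rule applied to $\pi$ and $p$.

Now consider arbitrary data of this form, with $\pi$ a probability measure, $p\ge0$, and $(s,G)\in S_2(n)$. Call the data *acceptable* if two conditions hold. First, the denominators are positive for all single observations in $O_0$, all weights in $\varphi$, and all posteriors up to time $d+1$. Second, the resulting values make $\varphi$ true at time $t$ under some valuation. We have shown that a satisfiable formula has acceptable data.

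Conversely, given acceptable data, take a multiset that represents $(s,G)$, and add one hypothesis of prior $0$ for each of its points. Multiply these points and all the vectors $p_g$ by a common $\epsilon>0$, small enough that each coordinate sum is less than $1$. Use the results as likelihoods on $O_0$, and give the remaining probability to one new observation. Each weight and posterior is a quotient whose numerator and denominator are multiplied by the same power of $\epsilon$, so its value does not change. We obtain a run that satisfies $\varphi$.

The discrete data can be enumerated in polynomial space. For each choice, the existence of acceptable real data is expressed by a sentence about the reals of polynomial size. To write it, use Theorem 4.1 for membership in $S_2(n)$, and introduce an existentially quantified variable for each term of $\varphi$ at each relevant time. Then replace the terms of $\varphi$ by these variables and its propositions by their truth values, at the time determined by the enclosing occurrences of $\bigcirc$. If $\varphi$ is quantifier-free, the sentence is existential. The stated bounds follow from the decision procedures for the reals. A 2-table is a special case of a quantifier-free formula. ∎

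**Proof of Proposition 5.1.** Take $D$ and $m$ for an undecidable r.e. set $A$, and let $O=\{ob_1,\dots,ob_m\}$. Consider the formula saying that $0<\mathrm w(ob_i,h)<1$ for all $i$, and that $\mathrm w(\langle ob_i,ob_l\rangle,h)=1$ for all $i\ne l$.

In any model, $\mu_h$ has full support, and no other hypothesis gives positive probability to two observations. Since $O$ is exhaustive, each other hypothesis gives probability $1$ to a single observation. Let $N_i$ be the number concentrated on $ob_i$. Then $N_i\ge1$, and every tuple of positive integers arises in some model. By (1),

$$\frac1{\mathrm w(ob_i,h)}-1=\frac{N_i}{\mu_h(ob_i)},\qquad\frac1{\mathrm w(\langle ob_i,ob_i\rangle,h)}-1=\frac{N_i}{\mu_h(ob_i)^2}.$$

So $N_i$ is the square of the first expression divided by the second. Substitute this quotient into $N_1=a\wedge D(N_1,\dots,N_m)=0$, clear the denominators, which are positive, and conjoin the result with the formula above. The conjunction has a model with observation set $O$ if and only if $a\in A$. ∎
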